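# THINK: Thinned kernel refitting and the computational price of unknown sampling in matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noisy completion of a $d\times T$ matrix of rank $r$, with aspect ratio $\phi=T/d\ge1$. The sampling distribution is unknown, may depend on the matrix, and is only assumed to dominate $1/B$ times the uniform distribution. If this floor supplies $k$ ratings per column, the minimax mean squared error is $r/k$ up to a logarithm. We give a polynomial-time estimator, THINK, whose error is at most
$$\frac rk\,(1+\Gamma),\qquad \Gamma=\min\Big\{\Big(\frac{r^2}{\phi}\Big)^{1/4},\ \Big(\frac{Br}{\phi}\Big)^{1/3},\ \Big(\frac{B^2k}{r\phi}\Big)^{1/3}\Big\},$$
up to logarithmic factors. In particular, it attains the minimax rate once $T\ge r^2d$, however uneven the sampling. We prove a matching lower bound for low-degree estimators, for every aspect ratio and every $B\ge2$, when $r$ and $k$ are at most a small power of $T$.

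## 1 Introduction

A recommender system must predict all entries of a rating matrix from the entries that users chose to reveal. These choices are far from uniform, and they depend on the ratings themselves. Matrix completion is therefore a covariate-shift problem with a uniform target and an unknown source. If the likelihood ratio is at most $B$, rank-constrained least squares does essentially as well as it would on a uniform sample $B$ times smaller. However, no efficient way to compute it is known.

Efficient methods give weaker guarantees. Nuclear-norm regularization requires balanced row and column marginals, and its bound exceeds the minimax rate by a factor of at least $B$ [Klo14]. Spectral reweighting removes both drawbacks, but its bound is nontrivial only with about $r^2$ ratings per column, rather than $r$ [WWMC21]. This leaves two questions. When can the minimax rate be attained in polynomial time? When it cannot, how large is the loss?

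In this paper, we answer both questions up to logarithmic factors, with hardness understood in the low-degree sense. Our estimator, **thinned kernel refitting** (THINK), first discards ratings from over-sampled cells. It then fits each column by ridge regression, using a kernel learned from other columns. The kernel is trained on products of residuals from two independent samples. The rating noise cancels in the mean of these products, so over-sampling costs only the geometric mean of the row and column degrees. Nuclear-norm bounds pay for the larger of the two.

**Contributions.** First, Theorem 1 bounds the error of THINK with no assumption on marginals, incoherence, conditioning or noise variances. The bound is minimax optimal, up to logarithms, whenever
$$\phi\ \ge\ \min\{r^2,\ Br,\ B^2k/r\}.\tag{1}$$
Second, Theorem 2 shows that no low-degree estimator improves on the bound, so that (1) is the threshold for optimality in this model. A gap remains even under mild shift. For square matrices with $B=2$ and $k\ge r^2$, the rate is $r^{4/3}/k$.

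**Organization.** Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds, and Section 4 discusses their limits. The proofs are in the appendices.

### 1.1 Related work

**Non-uniform matrix completion.** Fast rates are classical for uniform and product sampling [KLT11, NW12]. Klopp [Klo14] allows general sampling with marginals at most $\nu$ times their average. In our notation, her leading term is $\nu B\cdot r/k$ up to logarithms. The Bayesian estimator of [MA15] has a fast rate under general sampling, but no polynomial-time guarantee. Cheng and Ge [CG18] introduced spectral reweighting for semi-random completion; see also [KLLST24]. Wang et al. [WWMC21] prove a bound of order $r/\sqrt k$ in a Bernoulli model with only a probability floor. They leave open the correct dependence on the max-norm, which is what produces the factor $r$. Our Lemma 2 uses a truncated form of their inequality for Hadamard squares.

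**Learning a kernel across tasks.** The link between the nuclear norm and a shared kernel is due to [AEP08], and online versions appear in [DCSP18, BHKL19]. Removing noise from second moments by sample splitting or diagonal deletion is standard under homogeneous designs [KSSKO20, CLCPC21]. We combine these ideas with matrix multiplicative weights [AK07] and a restart scheme. Our thinning rule is a form of defensive forecasting [VTS05]. It imitates the relative weighting of [YSKHS11]. Yamamoto and Wainwright [YW26] obtain that weighting without density estimation by profiling out a penalized auxiliary function, and the ridge identity (5) is the same calculation with a matrix penalty.

**Low-degree lower bounds.** We use the cumulant bound of Schramm and Wein [SW22] in the dual form of Sohn and Wein [SW25], with a notion of coordinate degree as in [Kun24]. Hiding a planted structure through pairwise uniformity comes from random constraint satisfaction [FPV15]. Low-degree bounds are evidence of hardness rather than proof, and general forms of the low-degree conjecture are false [Mao26].

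## 2 Problem and method formulation

Let $M\in[-1,1]^{d\times T}$ with $d\le T$. Independently for each cell $x=(i,j)$, we observe a Poisson$(\rho_x)$ number of i.i.d. ratings in $[-1,1]$ with mean $M_x$. The rating law may vary from cell to cell. For $2\le r\le d$, $p\in(0,1]$ and $B\ge2$, the class $\mathcal P$ consists of all instances with
$$\operatorname{rank}M\le r,\qquad \min_x\rho_x\ge p,\qquad \sum_x\rho_x\le n:=BpdT.$$
The estimator knows $(r,p,B)$. The usual model of $2n$ i.i.d. ratings, with cell probabilities at least $1/(BdT)$, reduces to this one up to total variation $e^{-cn}$: keep a Poisson$(n)$ number of the ratings.

We write $k=pd$, $\phi=T/d$, $L=\log(2T)$ and $\mathcal E(\widehat M)=\|\widehat M-M\|_F^2/(dT)$. The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$, and $\circ$ is the entrywise product. A *line* is a row or a column. The letters $c,c'$ denote positive universal constants that may change. With $\Gamma$ as in the abstract, we have
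$$\frac{rT}{p}\,\Gamma=\min\{E_1,E_2,E_3\},\qquad E_1=\frac{(r^6dT^3)^{1/4}}{p},\quad E_2=\Big(\frac{r^4nT}{p^4}\Big)^{1/3},\quad E_3=\Big(\frac{rn}{p^2}\Big)^{2/3}.\tag{2}$$

We split the ratings at random into $J=3\lceil3L\rceil+2$ parts and keep at most one rating per cell in each part. This gives $J$ independent *masks*. Each mask $\Omega$ has independent Bernoulli entries with means
$$\pi_x=1-e^{-\rho_x/J}\ \ge\ p_0:=p/(2J).$$
If $p_0d<4L$, we output zero, and Theorem 1 and Corollary 1 hold trivially. We assume $p_0d\ge4L$ in the rest of this section and in Appendices A and B.

### 2.1 Thinning

Fix a submatrix, or *block*, with $a$ rows and $b$ columns, and a level $\lambda\in[p_0,1]$. If $\pi$ were known, we would keep cell $x$ with probability $w_x=\lambda/(\pi_x+\lambda)$, which solves $w_x\pi_x=\lambda(1-w_x)$. We instead use one mask $\Omega$ to solve this equation approximately in operator norm.

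For $x=(i,j)$, let $H_x$ be the symmetric matrix of order $a+b$ with ones at $(i,a+j)$ and $(a+j,i)$, and zeros elsewhere. Set $\theta=\sqrt{L/(\lambda T)}\le1/2$ and $K_x=(\theta H_x)\oplus(\tfrac12H_x^2)$. Starting from $X=0$, visit the cells in any fixed order and set
$$w_x=\mathbf 1\{\operatorname{tr}(e^XK_x)\le0\},\qquad \delta_x=w_x\Omega_x-\lambda(1-w_x),\qquad X\leftarrow X+\log(I+\delta_xK_x).\tag{3}$$
Cells with $w_x=0$ are removed from all later masks.

> **Proposition 1 (Thinning).** With probability at least $1-T^{-10}$, every line $\ell$ of the block satisfies $\sum_{x\in\ell}w_x\pi_x\le c(\lambda|\ell|+L)$, and
> $$\|w\circ\pi-\lambda(1-w)\|\le c\sqrt{\lambda TL}.\tag{4}$$

See Appendix A for the proof.

### 2.2 Kernel refitting

Suppose that $a,b\ge2$, and that $w\circ\pi$ has row sums at most $R$ and column sums at most $C$. Transposing the block if needed, we take $R\ge C\ge L$. A column of a mask with more than $20C$ observed cells is treated as empty.

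Consider one column of one mask. Let $S$ select its observed rows, and let $y\in\mathbb R^a$ hold its responses, padded with zeros. For a kernel $\Theta\succeq0$, define
$$A=S^\top(I+S\Theta S^\top)^{-1}S.$$
Ridge regression has *residual* $z=Ay$ and *fit* $\Theta z$. For any vector $m$, we have $S(m-\Theta Am)=SAm$, and hence
$$m^\top Am=\|S(m-\Theta Am)\|_2^2+(Am)^\top\Theta(Am).\tag{5}$$

Set $\gamma^2=2^{19}r$, $\tau=\gamma^2/p_0$ and $\eta=1/(160\sqrt{RC})$. Starting from $V=0$, we run $\lceil3L\rceil$ rounds of the following steps, with three fresh masks per round.

1. **Project.** Let $F$ minimize $\|F-V\|_F+\|F\|_*/(8\sqrt r)$ over $[-1,1]^{a\times b}$. Subtract $F$ from the ratings to form the responses.
2. **Learn a kernel.** Order the columns uniformly at random, and let $b_0=\lfloor b/2\rfloor$. For $t=1,\dots,b_0$, set
$$\Theta_t=\tau\,\frac{\exp(\eta\sum_{s<t}W_s)}{\operatorname{tr}\exp(\eta\sum_{s<t}W_s)},\qquad W_t=\tfrac12\big(z_t{z'_t}^{\!\top}+z'_tz_t^\top\big).$$
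Here $z_t,z_t'$ are the residuals of the $t$-th column under $\Theta_t$ in the first two masks. Draw one uniform $t\le b_0$ and assign $\Theta_t$ to all columns after position $b_0$. Repeat in the reverse order to assign a kernel to the first $b_0$ columns.
3. **Refit.** Let $G$ collect the fits of all columns in the third mask, each under its assigned kernel. Replace $V$ by $F+G$, clipped to $[-1,1]$.

> **Proposition 2 (Error on one block).** Suppose that $w$ is fixed and satisfies the conclusions of Proposition 1. Then the final iterate satisfies, on the block,
> $$\mathbb E\|V-M\|_F^2\le cL\Big(\frac{rT}{p_0}+\frac{r\sqrt{RC}}{p_0^2}+\frac{r^2T}{\lambda}\Big).\tag{6}$$
> If instead $w\equiv1$, the bound holds without the last term.

See Appendix B.2 for the proof.

### 2.3 The THINK procedure

We use one mask to sort the rows by decreasing number of observed cells, and group the rows whose ranks lie in the same interval $[2^u,2^{u+1})$. We do the same for the columns. This cuts the matrix into $O(L^2)$ blocks. Blocks with a single row or column are estimated by zero. Any other $a\times b$ block is treated as follows.

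- **If $E_3<\min\{E_1,E_2\}$,** we do not thin. We output zero if $ab\le E_3$. Otherwise we run kernel refitting with line-sum bounds $cn/a$ and $cn/b$.
- **Otherwise,** we set $\lambda=r^2T/\min\{E_1,E_2\}$, which is at least $p$, and thin if $\lambda\le1$. We then run kernel refitting with line-sum bounds $c(\min\{\lambda b,n/a\}+L)$ and $c(\min\{\lambda a,n/b\}+L)$.

The procedure uses polynomially many matrix exponentials, linear solves and semidefinite programs. Each is needed only to inverse-polynomial accuracy, so the running time is polynomial.

## 3 Learning-theoretic guarantees

As a benchmark, the minimax risk over $\mathcal P$ lies between $c\min\{1,r/k\}$ and $c'Lr/k$. This fact is standard, and Appendix D recalls the argument.

**Main risk bound.** Our first theorem holds for all values of the parameters.

> **Theorem 1 (Polynomial-time rate).** For every instance in $\mathcal P$, the THINK estimate satisfies
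> $$\mathbb E\,\mathcal E(\widehat M)\le cL^5\,\frac rk\,(1+\Gamma).$$

See Appendix B for the proof. We note three features of the bound.

- When $T\ge r^2d$, we have $\Gamma\le1$ for every $B$. A floor of $\widetilde O(r/\epsilon)$ ratings per column then gives mean squared error $\epsilon$.
- The first two terms of $\Gamma$ come from balancing the last two terms of (6). A smaller $\lambda$ admits less noise, but leaves more room for errors in cells that are rarely observed.
- The third term comes from giving up on small, heavily sampled blocks.

Under balanced marginals, we can apply Proposition 2 to the whole matrix with $w\equiv1$.

> **Corollary 1 (Balanced marginals).** If $\rho$ also has row sums at most $\nu n/d$ and column sums at most $\nu n/T$, for a known $\nu\ge1$, then kernel refitting achieves
> $$\mathbb E\,\mathcal E(\widehat M)\le cL^3\,\frac rk\Big(1+\frac{\nu B}{\sqrt\phi}\Big).$$

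Thus the factor $\nu B$ of [Klo14] can be divided by the square root of the aspect ratio.

**Matching lower bound.** An estimator has *column degree* at most $D$ if each of its entries is a sum of functions that each depend on the data in at most $D$ columns. These functions are arbitrary. The class contains all polynomials of degree $D$ in the counts and ratings.

> **Theorem 2 (Low-degree lower bound).** There are universal constants $c,c'>0$ such that the following holds. If $D\ge1$ and $T\ge(c'DrkL)^{36}$, then every estimator of column degree at most $D$ satisfies
> $$\sup_{\mathcal P}\ \mathbb E\,\mathcal E(\widehat M)\ \ge\ \frac cL\,\min\Big\{1,\ \frac rk\,(1+\Gamma)\Big\}.$$

See Appendix C for the proof. The degree may be a small power of $T$, and we have not optimized the exponent 36. In the hard instance, the extra ratings fall on zeros of $M$ and dilute the informative ones. Their positions would normally be correlated in a way that reveals $M$. We cancel these pairwise correlations exactly, using columns in which $M$ vanishes.

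## 4 Discussion

We have located the low-degree rate for matrix completion under a bounded likelihood ratio, and attained it in polynomial time. The price of not knowing the sampling distribution depends on the shape of the matrix, and it disappears when the matrix is sufficiently long.

Some questions remain. The lower bound concerns low-degree estimators and the sparse regime, and a reduction from a standard hardness assumption would be stronger evidence. The upper bound assumes bounded ratings and known $(r,p,B)$. It also uses sampling with replacement to obtain independent masks, so it does not cover a single Bernoulli mask or an adaptive adversary. Finally, our logarithmic factors are unlikely to be sharp.

---

# Appendix

## A Proof of Proposition 1

Rule (3) ensures that $\delta_x\operatorname{tr}(e^XK_x)\le0$, whatever the value of $\Omega_x$. By the Golden–Thompson inequality,
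$$\operatorname{tr}e^{X+\log(I+\delta_xK_x)}\le\operatorname{tr}e^X+\delta_x\operatorname{tr}(e^XK_x)\le\operatorname{tr}e^X.$$
The initial trace is at most $4T$, so the final $X$ satisfies $X\preceq2LI$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we obtain
$$\sum_x\big(\delta_xK_x-\delta_x^2K_x^2\big)\preceq2LI.$$

Note that $\delta_x^2\le w_x\Omega_x+\lambda$. The second component of the direct sum is diagonal, and gives
$$\sum_{x\in\ell}w_x\Omega_x\le8L+3\lambda|\ell|\qquad\text{for each line }\ell.$$
Since $\lambda T\ge4L$, it follows that $\sum_{x\in\ell}\delta_x^2\le6\lambda T$. The first component then gives $\theta\|\delta\|\le2L+6\theta^2\lambda T=8L$, so that $\|\delta\|\le8\sqrt{\lambda TL}$.

It remains to replace $\Omega$ by $\pi$. Each $w_x$ is chosen before $\Omega_x$ is read, and $\mathbb Ee^{-\Omega_x}\le e^{-\pi_x/2}$. Therefore $\mathbb E\exp\sum_{x\in\ell}w_x(\pi_x/2-\Omega_x)\le1$. By Markov's inequality and a union bound, with probability at least $1-T^{-10}/2$,
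$$\sum_{x\in\ell}w_x\pi_x\le2\sum_{x\in\ell}w_x\Omega_x+cL\qquad\text{for all lines }\ell.\tag{7}$$
This proves the first claim. On this event, the martingale $w\circ(\Omega-\pi)$ has predictable variances summing to at most $c\lambda T$ along every line. Fact 1 in Appendix D bounds its norm by $c\sqrt{\lambda TL}$, outside a further event of probability $T^{-10}/2$. The triangle inequality gives (4). ∎

## B Proof of Theorem 1

**Roadmap.** We first deduce the theorem from Proposition 2. We then prove that proposition by showing that each round halves the squared error, up to an additive term. Lemma 1 shows that the learned kernels fit the noiseless columns on the observed cells, and Lemma 2 extends the fit to all cells.

### B.1 Main argument

Apply (7) with $w\equiv1$ to the sorting mask, and a Chernoff bound to its size. With probability $1-O(T^{-10})$, the row of rank $t$ has $\pi$-sum at most $c(n/t+L)$, and likewise for columns. Since $n/T\ge k\ge L$, an $a\times b$ block has row sums at most $cn/a$ and column sums at most $cn/b$.

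Together with Proposition 1, this validates all the bounds used in Section 2.3, with probability $1-O(T^{-8})$. (When $\lambda>1$, we use $\pi_x\le\lambda$.) The failure event contributes $O(1)$ to the expected squared Frobenius error.

A block with a single row or column contributes at most $T$. In the first case of Section 2.3, a discarded block contributes at most $E_3$. Every other block has $\sqrt{RC}\le cn/\sqrt{E_3}$, and so $r\sqrt{RC}/p^2\le cE_3$.

In the second case, the inequalities $\min\{n,\lambda dT\}\ge kT\ge LT$ and $\lambda T\ge L$ give
$$RC\le c\lambda\min\{n,\lambda dT\}.$$
If $\lambda=r^2T/E_1$, then $r\lambda\sqrt{dT}/p^2=E_1$. If $\lambda=r^2T/E_2$, then $r\sqrt{\lambda n}/p^2=E_2$. Thus both $r\sqrt{RC}/p^2$ and $r^2T/\lambda$ are at most $c\min\{E_1,E_2\}$.

Since $p_0\ge cp/L$, Proposition 2 bounds the error of each block by $cL^3(rT/p+\min_iE_i)$. Summing over $O(L^2)$ blocks and using (2) proves the theorem. ∎

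### B.2 Proof of Proposition 2

Consider one round, and condition on the earlier ones. Let $M'=M-F$, with columns $m_j$. Since $M$ has rank at most $r$, decomposability of the nuclear norm [Klo14, eq. (26)] gives
$$\|F\|_*\ge\|M\|_*+\|M'\|_*-2\sqrt{2r}\,\|M'\|_F.$$
Comparing $F$ with $M$ in the projection step yields $\frac12\|M'\|_F+\|M'\|_*/(8\sqrt r)\le2\|V-M\|_F$. Hence
$$\|M'\|_*^2\le256\,r\,\|V-M\|_F^2.\tag{8}$$

Let $\Omega$ be the third mask, after thinning and after emptying overfull columns. Let $\Theta^{(j)}$ be the kernel assigned to column $j$, and let $A_j$ be the associated matrix from Section 2.2.

> **Lemma 1 (Kernel learning).** The quantity $\mathcal L:=\mathbb E\sum_jm_j^\top A_jm_j$ satisfies
> $$\mathcal L\le12\|M'\|_*^2/\tau+c\tau L\sqrt{RC}.$$

See Appendix B.3 for the proof. For the next lemma, let $h(t)=\min\{t^2,4\}$.

> **Lemma 2 (Transfer to all cells).** There is a random variable $Z\ge0$ with $\mathbb EZ\le c$ such that, simultaneously for all $\Delta\in\mathbb R^{a\times b}$,
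> $$\sum_xh(\Delta_x)\le\frac2{p_0}\|\Omega\circ\Delta\|_F^2+\frac{5\|\Delta\|_*^2}{\gamma^2}+cL\Big(\frac{\gamma^2T}{p_0}+\frac{\gamma^4T}{\lambda}\Big)+Z.$$
> If $w\equiv1$, the term in $\lambda$ is absent.

See Appendix B.4 for the proof.

Let $G^0$ be the noiseless fit, with columns $\Theta^{(j)}A_jm_j$, and set $\Delta=G^0-M'$. By (5), we have $\mathbb E\|\Omega\circ\Delta\|_F^2\le\mathcal L$.

On each of the two sets of columns that share a kernel $\Theta$, the matrix $G^0$ equals $\Theta^{1/2}$ times the matrix with columns $\Theta^{1/2}A_jm_j$. Since $\|\Theta^{1/2}\|_F^2=\tau$, identity (5) gives $\mathbb E\|G^0\|_*^2\le2\tau\mathcal L$. Thus
$$\mathbb E\|\Delta\|_*^2\le2\|M'\|_*^2+4\tau\mathcal L.$$

The rating noise is centered and independent across cells, with variance at most one. Moreover, $0\preceq A\preceq I$ and $\Theta^{1/2}A\Theta^{1/2}\preceq I$. Each column of $G-G^0$ therefore has conditional mean square at most $\operatorname{tr}(\Theta A^2\Theta)\le\tau$.

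Clipping is 1-Lipschitz, so the new iterate satisfies $|V^+_x-M_x|\le\sqrt{h(\Delta_x)}+|G_x-G^0_x|$. Lemma 2 and the choice $\tau=\gamma^2/p_0$ now give
$$\mathbb E\|V^+-M\|_F^2\le\frac{44\,\mathcal L}{p_0}+\frac{20\|M'\|_*^2}{\gamma^2}+cL\Big(\frac{rT}{p_0}+\frac{r^2T}\lambda\Big).$$
After substituting Lemma 1, the coefficient of $\|M'\|_*^2$ is $548/\gamma^2$. By (8), this term is at most $\frac12\|V-M\|_F^2$. The other terms are of the order of the right side of (6). The initial error is at most $T^2$, so $\lceil3L\rceil$ rounds prove the claim. ∎

### B.3 Proof of Lemma 1

We may assume that $M'\ne0$. Define $\ell_j(\Theta)=\mathbb E[m_j^\top Am_j]\ge0$, where the expectation is over a fresh mask of column $j$. Let $j_t$ be the $t$-th column in the random order, and write $\ell_t=\ell_{j_t}(\Theta_t)$.

Responses are bounded by 2, so $\|z_t\|_2^2$ and $\|z'_t\|_2^2$ are at most $80C$. Hence $\eta\|W_t\|\le80C\eta\le1/2$. Apply Golden–Thompson, together with $e^Y\preceq I+Y+Y^2$ for $\|Y\|\le1$, to the potential $\operatorname{tr}\exp(\eta\sum_{s\le t}W_s)$. For every $\Theta^*\succeq0$ of trace $\tau$, this gives the usual regret bound
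$$\sum_t\langle\Theta^*,W_t\rangle\le\sum_t\langle\Theta_t,W_t\rangle+\frac{\tau L}\eta+\eta\sum_t\langle\Theta_t,W_t^2\rangle.\tag{9}$$

*First moments.* Condition on the past and on $j_t$. The vectors $z_t$ and $z_t'$ are independent, with common mean $\bar z_t=\mathbb E[A]m_{j_t}$. Thus $\mathbb EW_t=\bar z_t\bar z_t^\top$ and $\langle\bar z_t,m_{j_t}\rangle=\ell_t$. Jensen's inequality and (5) give $\bar z_t^\top\Theta_t\bar z_t\le\ell_t$.

*Second moments.* We have $W_t^2\preceq40C(z_tz_t^\top+z_t'{z_t'}^{\!\top})$. Given the mask, the noise contributes at most $\operatorname{tr}(A\Theta_tA)\le\operatorname{tr}(S\Theta_tS^\top)$ to the mean of $z_t^\top\Theta_tz_t$. Therefore
$$\mathbb E\langle\Theta_t,W_t^2\rangle\le80C\Big(\ell_t+\sum_i(\Theta_t)_{ii}\,w_{ij_t}\pi_{ij_t}\Big).$$
Given the past, $j_t$ is uniform on at least $b/2$ columns. The last sum thus has mean at most $2\tau R/b$.

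*Comparator.* Take $\Theta^*=\tau(M'M'^\top)^{1/2}/\|M'\|_*$. Its range contains every $m_j$, so
$$2\ell_t\le\bar z_t^\top\Theta^*\bar z_t+m_{j_t}^\top(\Theta^*)^+m_{j_t},\qquad\sum_jm_j^\top(\Theta^*)^+m_j=\|M'\|_*^2/\tau.$$
Taking expectations in (9) and using $80C\eta\le1/2$, we find that
$$\tfrac12\,\mathbb E\sum_{t\le b_0}\ell_t\le\frac{\|M'\|_*^2}\tau+\frac{\tau L}\eta+80C\eta\,\tau R\le\frac{\|M'\|_*^2}\tau+c\tau L\sqrt{RC}.$$

Given the past, the mean of $\ell_t$ is the average of $\ell_j(\Theta_t)$ over the unvisited columns. These include all columns after position $b_0$, so $\mathbb E\sum_{s>b_0}\ell_{j_s}(\Theta_t)\le b\,\mathbb E\ell_t$. We average over $t$, use $b/b_0\le3$, and add the same bound for the reverse order. The third mask is independent of the kernels, so the result bounds $\mathcal L$. ∎

### B.4 Proof of Lemma 2

By a Chernoff bound, no column is emptied with probability at least $1-T^{-10}$. The left side of the claim is at most $4T^2$, so events of probability $O(T^{-10})$ can be absorbed into $Z$. We may thus treat $\Omega$ as having independent entries with means $w_x\pi_x$.

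*Cells with $w_x=1$.* Couple $\Omega$ with a submask $\Omega^0$ that contains each such cell independently with probability $p_0$. For $t_0=c\sqrt{p_0TL}\ge1$, define
$$Z_1=\sup_\Delta\Big\{\sum_{w_x=1}(p_0-\Omega^0_x)h(\Delta_x)-t_0\|\Delta\|_*\Big\}\ \ge0.$$
The supremum can be restricted to $\|\Delta\|_*\le4T^2$, and $h$ is 4-Lipschitz. Let $\varepsilon$ be a Rademacher matrix. Symmetrization, Fact 2 and then Fact 1 give
$$\mathbb EZ_1\le4T^2\,\mathbb E\big(8\|\varepsilon\circ\Omega^0\|-t_0\big)_+\le32T^{-7},$$
if the constant in $t_0$ is large enough. Since $p_0\ge1/T$, the variable $Z_1/p_0$ can be absorbed into $Z$, and
$$\sum_{w_x=1}h(\Delta_x)\le\frac{\|\Omega\circ\Delta\|_F^2}{p_0}+c\sqrt{\frac{TL}{p_0}}\,\|\Delta\|_*+\frac{Z_1}{p_0}.\tag{10}$$

*Cells with $w_x=0$.* By Proposition 1 and Fact 1, we have $\|\Omega-\lambda(1-w)\|\le c\sqrt{\lambda TL}$ with probability at least $1-T^{-10}$. Write $\Delta_{ij}=\langle u_i,v_j\rangle$ with $\sum_i\|u_i\|^2=\sum_j\|v_j\|^2=\|\Delta\|_*$. Put $t_{ij}=\|u_i\|\|v_j\|/\gamma$, and define
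$$Q_{ij}=\Delta_{ij}^2\min\{1,t_{ij}^{-2}\}=\gamma\,\Delta_{ij}\cdot\Big\langle\frac{u_i}{\|u_i\|},\frac{v_j}{\|v_j\|}\Big\rangle\cdot e^{-|\log\|u_i\|-\log(\gamma/\|v_j\|)|},$$
with $Q_{ij}=0$ when $t_{ij}=0$.

The kernel $e^{-|s-t|}$ is positive definite. Each of the last two factors is therefore an inner product of unit vectors indexed by $i$ and $j$. Tensoring these vectors with $u_i$ and $v_j$ shows that $\|Q\|_*\le\gamma\|\Delta\|_*$.

We have $0\le Q_x\le\Delta_x^2$, with equality on the right unless $t_x>1$. At most $\sum_xt_x^2=\|\Delta\|_*^2/\gamma^2$ cells have $t_x>1$. Hence
$$\sum_{w_x=0}h(\Delta_x)\le\langle1-w,Q\rangle+\frac{4\|\Delta\|_*^2}{\gamma^2}\le\frac{\|\Omega\circ\Delta\|_F^2}\lambda+c\gamma\sqrt{\frac{TL}\lambda}\,\|\Delta\|_*+\frac{4\|\Delta\|_*^2}{\gamma^2}.\tag{11}$$
Add (10) and (11), use $\lambda\ge p_0$, and apply Young's inequality to the terms linear in $\|\Delta\|_*$. ∎

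## C Proof of Theorem 2

**Notation and roadmap.** Apart from the parameters of the model and $E_1,E_2,E_3$, symbols in this appendix are local. Let $q=\lfloor r/2\rfloor\ge r/3$. We first reduce the theorem to a bound for one family of instances. We then construct this family, bound the risk by a sum of squared cumulants, and control the sum by counting graphs.

### C.1 Main argument

> **Lemma 3 (Hard instances).** Let $m\le d/2$ be an integer, $\kappa\ge4L$ an even integer, and $\lambda\ge p$. Put $K=q^2\kappa$ and $N=DK$. Suppose that
> $$\text{(a) }32\lambda mT\le n,\qquad\text{(b) }32\lambda m\le K,\qquad\text{(c) }2p^2\sqrt{mT}\le\lambda\kappa q,\qquad\text{(d) }m\ge2^{19}N^{11}T^{2/3}.$$
> Then every estimator of column degree at most $D$ has $\sup_{\mathcal P}\mathbb E\|\widehat M-M\|_F^2\ge mT/(8\kappa)$.

Appendices C.2–C.4 contain the proof.

Let $E=\min\{E_1,E_2,E_3,dT\}$. If $E<rT/p$, the theorem follows from the minimax lower bound in Appendix D. Otherwise $k\ge r$, and we set
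$$a=\min\Big\{d,\ \frac1T\Big(\frac{nr}{Ep^2}\Big)^2\Big\},\qquad\lambda=\frac{Ep^2}{r\sqrt{aT}}.$$
These choices have four properties:

- $\lambda aT\le n$, by the definition of $a$;
- $aT\ge E$, because $E\le\min\{dT,E_3\}$;
- $\lambda E\le r^2T$, using $E\le E_1$ if $a=d$ and $E\le E_2$ otherwise;
- $\lambda\ge p\sqrt{T/a}\ge p$, because $E\ge rT/p$.

The last two properties and $E\ge rT/p$ imply $a\ge T/r^2$.

Take $m=\lfloor a/32\rfloor$, and let $\kappa$ be the least even integer that is at least $9LaT/E$. Condition (a) is immediate. For (b), we have $\lambda a\le r^2aT/E\le q^2\kappa$. For (c), we have $\lambda\kappa q\ge3p^2\sqrt{aT}$. Finally, $\kappa\le11Lk/r$, so $N\le3DrkL$. Since $a\ge T/(rk)$, the assumption on $T$ gives (d). Lemma 3 yields a risk of at least $cE/L$, and (2) completes the proof. ∎

### C.2 The construction

Index the first $2m$ rows by $(i,\zeta)\in[m]\times\{\pm1\}$. The other rows of $M$ are zero. We draw the following variables independently.

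- Each *pair* $i\in[m]$ gets a uniform *group* $(u_i,v_i)\in[q]^2$ and uniform signs $s_i,s_i'$.
- Each column $j$ gets uniform vectors $\alpha_j,\alpha_j'\in\{\pm1\}^q$ and a fair coin $\sigma_j\in\{0,1\}$.
- Each *position* $(i,j)\in[m]\times[T]$ gets a Poisson number of *slots*, with mean $K/(8m)$.

Column $j$ *overflows* if more than $\kappa$ of its slots belong to one group. It is *idle* if it overflows or if $\sigma_j=0$. Otherwise it is *loaded* with probability $1/\kappa$, and *balanced* with the remaining probability. In loaded columns, set
$$M_{(i,\zeta),j}=\tfrac12\big(s_i\alpha_j(u_i)+\zeta s_i'\alpha_j'(v_i)\big).$$
All other columns are zero. The rank of $M$ is at most $2q\le r$.

Each slot at $(i,j)$ receives a sign $\omega$, and is placed in the row $(i,\zeta)$ with $\zeta=s_is_i'\omega$.

- In an idle column, the signs are independent and uniform.
- In a loaded column, $\omega=-\alpha_j(u_i)\alpha_j'(v_i)$.
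- In a balanced column, the slots of each group receive distinct coordinates of a uniform zero-sum string in $\{\pm1\}^\kappa$, independently across groups.

Every slot thus lies on a zero of $M$. Let $\mu=16\lambda m/K$, which is at most $1/2$ by (b). Define $\rho_x$ as $p$ plus $\mu$ times the number of slots in cell $x$. All ratings are $\pm1$.

The sample is a superposition of *floor ratings*, at rate $p$ per cell, and a Poisson$(\mu)$ number of ratings from each slot. An *item* is either a slot or a floor rating in the first $2m$ rows. Its *multiplicity* is its number of ratings. Its *mark* is $(\zeta,Y)$, where $Y$ is its first rating, or a fresh uniform sign if it has none.

The *skeleton* consists of the positions and multiplicities of all items, their ratings after the first, and the data in the other rows. It does not record which items of multiplicity one are slots. It is independent of the variables attached to pairs and columns. The data in a column are determined by the skeleton and the marks of that column.

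At each position, items occur at Poisson rate $\nu_0=2p+2\lambda/\mu$, and $\nu_0m\le K/4$. Items of multiplicity one occur at rate $\nu_1=2p+2\lambda e^{-\mu}\ge\lambda$. Given the skeleton, each of the latter is independently a floor rating with probability $\beta=2p/\nu_1$.

Write each mark as $(\zeta,Y)=(s_is_i'\omega,\ s_i\omega')$. Given the skeleton and the groups, the variables $(\omega,\omega')$ are independent across columns and independent of all signs $s_i,s_i'$.

> **Lemma 4 (Pairwise correlations).** Condition on the skeleton and the groups. For a single item, each of $\omega,\omega',\omega\omega'$ has mean zero. For two items in one column, at pairs $i$ and $i'$, any two such characters are uncorrelated, with two exceptions. Both exceptions require the two items to have multiplicity one:
> - both characters are $\omega'$, and $u_i=u_{i'}$;
> - both characters are $\omega\omega'$, and $v_i=v_{i'}$.
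>
> In these cases, the correlation lies in $[0,\beta^2/(4\kappa)]$.

*Proof.* Condition also on which items are slots. This determines whether the column overflows. In a loaded column, the items are independent given $(\alpha,\alpha')$. The conditional means of $(\omega,\omega',\omega\omega')$ are
$$\big(-\alpha(u)\alpha'(v),\,0,\,0\big)\ \text{ for a slot},\qquad\big(0,\ \tfrac12\alpha(u),\ \tfrac12\alpha'(v)\big)\ \text{ for a floor rating}.$$
Averaging over $(\alpha,\alpha')$ removes all means and leaves two kinds of correlation. Two floor ratings have correlation $1/4$ in the listed cases. The signs $\omega$ of two slots in one group have correlation $1$.

In the other columns, all means vanish. The only nonzero correlation is $-1/(\kappa-1)$, between the signs $\omega$ of two slots in one group of a balanced column. The slot correlations cancel, because $\frac1\kappa-(1-\frac1\kappa)\frac1{\kappa-1}=0$. Finally, two items of multiplicity one are both floor ratings with probability $\beta^2$. ∎

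### C.3 Reduction to cumulants

Let $\mathcal G$ be the event that every column has at most $K$ items. It depends only on the skeleton. On $\mathcal G$, condition (a) and $B\ge2$ give $\sum_x\rho_x\le pdT+16\lambda mT\le n$, so the instance lies in $\mathcal P$. The worst-case risk is therefore at least $\mathbb E[\mathbf 1_{\mathcal G}\|\widehat M-M\|_F^2]$.

Fix an entry $\xi=M_{(i_0,\zeta_0),j_0}$, and let $f$ be its estimate. It suffices to show that $\mathbb E[\mathbf 1_{\mathcal G}(f-\xi)^2]\ge1/(16\kappa)$.

Poisson tail bounds give $\mathbb P(\mathcal G^c)\le Te^{-K/2}$. Except with probability $K^2/m$, the slots of column $j_0$ lie in distinct pairs, and then their groups are independent. Thus this column overflows with probability at most $q^2e^{-\kappa}+K^2/m$. By $\kappa\ge4L$ and (d), the two failure probabilities sum to less than $1/2$. In a loaded column, $\xi^2=1$ with probability $1/2$. Hence
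$$\mathbb E[\mathbf 1_{\mathcal G}\,\xi^2]\ge1/(8\kappa).\tag{12}$$

Let $\mathbb E'$ denote expectation given the skeleton. For a Boolean character $\psi$ of the marks, let $S(\psi)$ be the set of columns on which it is nontrivial, and let $\psi_A$ be its restriction to a set $A$ of columns. Given the skeleton, $f$ is a linear combination of characters with $|S(\psi)|\le D$. Define cumulants $\mathsf c(\psi)$ recursively by
$$\mathbb E'[\xi\psi]=\sum_{A\subseteq S(\psi)}\mathsf c(\psi_A)\,\mathbb E'[\psi_{S(\psi)\setminus A}],\tag{13}$$
and set
$$U=\sum_{|S(\psi)|\le D}\mathsf c(\psi)\,\psi\prod_{j\in S(\psi)}2(1-\sigma_j).$$

When $\sigma_j=0$, the marks of column $j$ are uniform and independent of everything else. This has two consequences. First, the terms of $U$ are orthogonal, so $\mathbb E'U^2=\sum_\psi2^{|S(\psi)|}\mathsf c(\psi)^2$.

Second, consider a character $\chi$ with $|S(\chi)|\le D$. The term indexed by $\psi$ is orthogonal to $\chi$ unless $\psi=\chi_A$ for some $A\subseteq S(\chi)$. In that case their inner product is $\mathsf c(\chi_A)\mathbb E'[\chi_{S(\chi)\setminus A}]$. By (13), we have $\mathbb E'[Uf]=\mathbb E'[\xi f]$, and so
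$$\mathbb E'(f-\xi)^2=\mathbb E'\xi^2+\mathbb E'(f-U)^2-\mathbb E'U^2\ \ge\ \mathbb E'\xi^2-\mathbb E'U^2.$$
In view of (12), it remains to prove that $\mathbb E[\mathbf 1_{\mathcal G}U^2]\le1/(16\kappa)$.

### C.4 Bounding the cumulants

Fix $\psi$, and let $S=S(\psi)$. Solving (13) gives
$$\mathsf c(\psi)=\sum_{(A_0,\dots,A_b)}(-1)^b\,\mathbb E'[\xi\psi_{A_0}]\prod_{l=1}^b\mathbb E'[\psi_{A_l}].\tag{14}$$
The sum is over ordered partitions of $S$ in which only $A_0$ may be empty. Since $\alpha_{j_0}$ and $\alpha'_{j_0}$ are centered, a nonzero term has $j_0\in A_0$.

**The graph.** Form a bipartite multigraph on pairs and columns, with one edge for each item in the columns of $S$, and a *root edge* $(i_0,j_0)$. If $i_0$ has degree one, averaging over its signs gives $\mathsf c(\psi)=0$. Otherwise, delete each pair of degree at most one, together with its edge, and call the result $H$. If $\mathsf c(\psi)\ne0$, the following hold.

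- The character $\psi$ is trivial on deleted edges, again by averaging over signs. Thus every column in $S$ has a non-root edge in $H$.
- Every column other than $j_0$ has degree at least two, by the first part of Lemma 4.
- The graph $H$ is connected. Otherwise, the marks outside the root component are independent of $\xi$ and the marks inside it. Induction in (13) then gives $\mathsf c(\psi)=0$.

Call $i_0$, $j_0$ and all vertices of degree at least three *branch vertices*, and let their number be $g+2$. The non-root edges split into $P\ge1$ paths, possibly closed, whose endpoints are branch vertices and whose interior vertices are not. Counting endpoints gives $2P\ge3g+2$. In particular, $g\le2P/3$ and $g+1\le P$. On $\mathcal G$, we also have $P\le N$.

**One term.** View a term of (14) as a single expectation, with an independent copy of the groups and signs for each part $A_l$. Given these variables, it factors over columns, and each factor is at most one in magnitude.

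Consider a path with $\ell\ge1$ interior columns in a nonzero term. By Lemma 4, the two edges at an interior column have multiplicity one and carry the same character, either $Y$ or $\zeta Y$. At an interior pair, the signs cancel only if both edges carry the same character and their columns lie in the same part. So the whole path carries one character, and all its columns lie in one part.

Lemma 4 further requires all pairs on the path to share their value of $u$, or of $v$, according to the character. Given the groups of the branch pairs, this has probability at most $q^{1-\ell}$, independently across paths. Thus each term of (14) has magnitude at most
$$q^P\prod_{\text{interior columns}}\frac{\beta^2}{4\kappa q}.$$

A nonzero term is determined by assigning parts to at most $P$ branch columns and at most $P$ paths. There are thus at most $(2P)^{2P}$ such terms. A path without interior columns has at most two edges, so at most $16^P$ characters contribute for a given $S$. Therefore
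$$\sum_{S(\psi)=S}2^{|S|}\mathsf c(\psi)^2\le\big[32(2P)^4q^2\big]^P\prod_{\text{interior columns}}\frac{\beta^4}{8\kappa^2q^2}.\tag{15}$$

**Summing over graphs.** The graph $H$ determines $S$. We may therefore sum (15) over all subgraphs of the skeleton that have the form just described. By Mecke's formula, the expected number of tuples of distinct items at prescribed positions is the product of their rates.

There are at most $(2T)^g$ choices for the non-root branch vertices, and at most $(2P)^2$ choices for the endpoints of each path. Consider a path with $\ell$ interior columns, of whose two ends $t\in\{0,1,2\}$ are columns. It has $\ell+t-1$ interior pairs, $2\ell$ edges at interior columns, and $t$ other edges. Its expected count, weighted by its factors in the product in (15), is at most
$$T^\ell m^{\ell+t-1}\nu_0^t\,\nu_1^{2\ell}\Big(\frac{\beta^4}{8\kappa^2q^2}\Big)^\ell=\frac{(\nu_0m)^t}m\Big(\frac{2Tmp^4}{\nu_1^2\kappa^2q^2}\Big)^\ell\le\frac{K^2}m\,2^{-\ell}.$$
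The last step uses $\nu_1\ge\lambda$ and (c). Summing over $\ell$, $g$ and $P$, we obtain
$$\mathbb E[\mathbf 1_{\mathcal G}U^2]\le\sum_{P=1}^NP\,(2T)^{2P/3}\Big[\frac{64(2P)^6q^2K^2}m\Big]^P\le\sum_{P\ge1}\Big[\frac{2^{14}N^{10}T^{2/3}}m\Big]^P\le\frac1{16N},$$
by (d). Since $N\ge\kappa$, Lemma 3 follows. ∎

## D Auxiliary results

**Fact 1 (Matrix Freedman inequality, specialized from [Tro11]).** Reveal the entries of an $a\times b$ matrix $X$ in a fixed order. Suppose that they are martingale differences bounded by one. Let $v(X)$ be the largest sum of their conditional variances along a line. Then
$$\mathbb P\big(\|X\|\ge t,\ v(X)\le v\big)\le(a+b)\exp\Big(-\frac{t^2}{2v+2t/3}\Big).$$

**Fact 2 (Contraction with an offset [MZ03]).** Let $\varepsilon_x$ be independent Rademacher signs, and let $h_x$ be $\Lambda_x$-Lipschitz functions. For any set of vectors $\Delta$ and any function $\Phi$ on it,
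$$\mathbb E\sup_\Delta\Big\{\sum_x\varepsilon_xh_x(\Delta_x)+\Phi(\Delta)\Big\}\le\mathbb E\sup_\Delta\Big\{\sum_x\varepsilon_x\Lambda_x\Delta_x+\Phi(\Delta)\Big\}.$$

**The minimax rate.** For the upper bound, keep one rating per cell, so that cell $x$ is observed with probability $\pi_x\ge p/2$. Rounding the factors in a rank factorization shows that the admissible matrices have a Frobenius 1-net of log-cardinality at most $crTL$. For a net point $A$, the excess squared loss over $M$ is a sum of independent terms bounded by 4. Its mean is $\sum_x\pi_x(A_x-M_x)^2$, and its variance is at most 16 times its mean. By Bernstein's inequality and a union bound, least squares over the net has $\mathbb E\sum_x\pi_x(\widehat A_x-M_x)^2\le crTL$. Its risk is thus at most $c'Lr/k$.

For the lower bound, take $\rho\equiv p$ and ratings in $\{\pm1\}$. Form $r$ groups of $\lfloor d/r\rfloor$ rows, and set the other rows to zero. In each column, let $M$ be constant on each group, with value $\pm\epsilon$, where $\epsilon^2=\min\{1,r/k\}/16$. Flipping one sign changes the law of the data by at most $3\epsilon^2k/r\le3/16$ in Kullback–Leibler divergence. Assouad's lemma gives a risk of at least $c\epsilon^2$.
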